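# High-Dimensional Variable Selection with the Quasi-Posterior: a Sharp Threshold for Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-posterior allows Bayesian variable selection to proceed from a mean function and a variance function alone. Hadj-Amar and Jewson (2026) justified it by showing that, in fixed dimension, each Laplace-approximated quasi-Bayes factor behaves like the Bayes factor of a correct model. We prove that the whole exact quasi-posterior has this property, even when predictors far outnumber observations. Suppose the responses have $q\in(2,3]$ moments, and models contain at most $K$ of $p$ sub-Gaussian predictors. If $K\log(np)=o(n^{1-2/q})$, then draws from the quasi-posterior are asymptotically indistinguishable, in total variation, from posterior draws in a Gaussian linear model. Signals may be arbitrarily weak, predictors may be arbitrarily collinear, and the dispersion is estimated. The growth condition is sharp, with no logarithmic gap, for all $p\ge n$. Even bounded errors do not raise the threshold above $n^{1/3}$. We deduce expansions of exact quasi-Bayes factors in growing dimension, a simultaneous approximation of all inclusion probabilities, and control of the Bayesian false discovery rate.

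## 1 Introduction

Suppose a response $y$ depends on predictors $x\in\mathbb R^p$ through $E[y\mid x]=\mu(x^\top\beta)$, and we wish to learn the model $\gamma\in\{0,1\}^p$ that records the nonzero entries of $\beta$. A Bayesian analysis returns a probability for each model. These probabilities matter most when weak signals or correlated predictors leave the choice in doubt. Their usual interpretation, however, depends on a correct likelihood.

The quasi-posterior (Agnoletto et al., 2025) replaces the likelihood by a quasi-likelihood (Wedderburn, 1974; McCullagh, 1983), which involves only two moments. Hadj-Amar and Jewson (2026), henceforth HJ, developed it for variable selection. Their Theorem 2 compares one fixed model with the true model. The logarithm of the Laplace-approximated quasi-Bayes factor decreases linearly in $n$ if the model omits an active variable. Otherwise it is asymptotically a complexity penalty plus half a $\chi^2$ variable.

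That theorem fixes $p$ and the true coefficients, and assumes four moments and a correct variance function. In its regime the model quasi-posterior converges to a point mass. It does not say whether the reported probabilities can be trusted when uncertainty persists over many models, and HJ leave high dimensions open.

Related work follows two lines. The first describes the shape of sparse posteriors. Lee et al. (2025) prove selection consistency in generalised linear models, and Li and Lu (2026) add an oracle Bernstein–von Mises theorem. Both assume a correct likelihood, sparse eigenvalue bounds and a minimum signal size. Atchadé and Bhattacharyya (2019) treat general quasi-likelihoods under a signal condition and pose its removal as a problem. These results can allow larger models than ours, but their limiting model posterior is again a point mass. Without a signal condition, Castillo et al. (2015) and Lee et al. (2020) approximate the posterior in linear regression by a Gaussian mixture. The mixture weights are functions of the observed score, so their sampling law under non-Gaussian errors remains to be found.

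The second line compares a statistical model with a Gaussian one. Lindeberg's method yields universality of free energies (Chatterjee, 2005; Carmona and Hu, 2006; Korada and Montanari, 2011). Zou and Reeves (2026) compare free energies and posterior summaries such as mean squared error. Fan and Zhou (2016) approximate the null law of the largest likelihood ratio over sparse models. Model probabilities call for a different kind of control, because they depend jointly on the constant-order terms of all the log marginal likelihoods.

We determine the range of dimensions in which two moments fix the sampling law of the quasi-posterior. Theorem 2 proves Gaussian equivalence below the threshold $n^{1-2/q}$, with no signal or eigenvalue condition and no concavity. It also identifies the limit when the variance function is wrong. Theorem 3 shows that equivalence fails at the threshold. To our knowledge, neither statement was available even for linear regression. Our assumptions include sub-Gaussian predictors and growth conditions on the link, so they are not nested with those of HJ, but they cover both of HJ's examples.

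Section 2 recalls the quasi-posterior, and Section 3 introduces the prior and the Gaussian comparison. Section 4 states the results and Section 5 discusses them. Conditions and proofs are in Appendix A.

## 2 Generalised Bayesian inference from two moments

### 2.1 Quasi-likelihood and quasi-posterior

We observe independent pairs $(x_i,y_i)$, $i\le n$, and write $X$ for the design matrix. Put
$$\eta_i=x_i^\top\beta^*,\qquad \varepsilon_i=y_i-\mu(\eta_i),\qquad \sigma_i^2=E[\varepsilon_i^2\mid x_i],$$
where $E[\varepsilon_i\mid x_i]=0$. For a variance function $V$, define
$$v=V\circ\mu,\qquad a=\mu'/v,\qquad \omega=\mu' a,\qquad \psi^*=\frac1n\sum_i E\frac{\varepsilon_i^2}{v(\eta_i)}.$$
The variance function is *correct* if $\sigma_i^2=\psi^*v(\eta_i)$ for all $i$. We assume this only where stated.

Given a prior $\pi$ and a dispersion $\psi>0$, the quasi-posterior is
$$\tilde\pi_\psi(d\beta\mid y,X)\propto\exp\Big\{\sum_i\ell_\psi(y_i;x_i,\beta)\Big\}\pi(d\beta),\qquad \ell_\psi(y;x,\beta)=\int^{\mu(x^\top\beta)}\frac{y-t}{\psi V(t)}\,dt.\tag{1}$$
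Distances are measured by the seminorm $\|\delta\|_\Sigma=(\delta^\top\Sigma\delta)^{1/2}$, where $\Sigma=n^{-1}\sum_iE\,x_ix_i^\top$ may be singular.

### 2.2 Running examples

**Example 1 (Linear regression).** Take $\mu(t)=t$ and $V=1$. We require only that $E[|\varepsilon_i|^q\mid x_i]$ be bounded for some $q>2$. This covers the Student-$t_3$ and inlier simulations of HJ, both of which lie outside the hypotheses of their theorem.

**Example 2 (Count data).** Take $\mu(t)=e^t$ and $V(t)=t$. We require that $\|\beta^*\|_\Sigma$ be bounded and that $E[|\varepsilon_i|^q\mid x_i]$ be at most a fixed polynomial in $\mu(\eta_i)$. The means themselves may be unbounded.

## 3 Quasi-posterior model selection

### 3.1 Prior specification

We allow any prior on vectors with at most $K$ nonzero entries, where $1\le K\le p$. Put $d=K\log(ep/K)$. The size of the problem is measured by a number $k$ satisfying
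$$k\ge\max(d,\log n),\qquad \pi\big(\|\beta-\beta^*\|_\Sigma^2\le k/n\big)\ge e^{-Ak},\tag{2}$$
for a constant $A$.

The prior of HJ has independent $\mathcal N(0,s^2)$ slabs and a Beta-Binomial law on models, with fixed hyperparameters. We condition it on $|\gamma|_0\le K$, which has no effect if $K=p$.

**Proposition 1 (Gaussian slabs).** *Suppose $|\beta^*|_0\le K\le n$, the diagonal of $\Sigma$ is bounded, and $\|\beta^*\|_2^2=O(K\log(np))$. Then this prior satisfies (2) with $k=K\log(np)$.*

### 3.2 The model quasi-posterior and its Gaussian counterpart

Let $\hat\psi$ estimate the dispersion. The *model quasi-posterior* is the law of the support of $\beta$ under $\tilde\pi_{\hat\psi}$. The marginal quasi-likelihood of $\gamma$ is the integral of $\exp\{\sum_i\ell_{\hat\psi}(y_i;x_i,\beta)\}$ against $\pi(d\beta\mid\gamma)$. The quasi-Bayes factor $\tilde B_{\gamma\gamma'}$ is the ratio of two such integrals.

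For comparison, take independent standard normal variables $g_i$, independent of the data, and set
$$y_i^\circ=x_i^\top\beta^*+\frac{\sigma_ig_i}{\mu'(\eta_i)},\qquad \pi^\circ(d\beta\mid y^\circ,X)\propto\exp\Big\{-\sum_i\frac{\omega(\eta_i)(y_i^\circ-x_i^\top\beta)^2}{2\psi^*}\Big\}\pi(d\beta).\tag{3}$$
If the variance function is correct, then $\operatorname{var}(y_i^\circ\mid x_i)=\psi^*/\omega(\eta_i)$. In that case $\pi^\circ$ is the ordinary posterior of a correctly specified Gaussian linear model with known variances.

Given the data and $\hat\psi$, draw $\beta^1,\dots,\beta^m$ independently from $\tilde\pi_{\hat\psi}$. Draw $\beta^{\circ1},\dots,\beta^{\circ m}$ in the same way from $\pi^\circ$, and define
$$\Delta_m=d_{\rm TV}\big\{\mathcal L(X,\beta^1,\dots,\beta^m),\ \mathcal L(X,\beta^{\circ1},\dots,\beta^{\circ m})\big\}.$$
For any set of models, $\Delta_m$ bounds the difference between the $m$th moments of its two posterior probabilities. If $\Delta_m\to0$ for every fixed $m$, then the probabilities of any fixed number of sets of models have asymptotically the same joint law in the two analyses. The sets may depend on $n$ and $X$.

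## 4 Theoretical guarantees

Fix $q\in(2,3]$ and write
$$\rho=n^{1-2/q}.$$
Assumptions A1 and A2 are stated in Section A.2. In brief, A1 asks for a correct mean, $q$ conditional moments, sub-Gaussian predictors and (2). Assumption A2 concerns the smoothness and growth of $\mu$ and $V$. The data law, the prior, $p$, $K$ and $\beta^*$ may all vary with $n$.

### 4.1 Parameter consistency

We first locate the quasi-posterior.

**Theorem 1 (Contraction).** *Assume A1, A2 and $k=o(\rho)$. Let $L\to\infty$ with $L^2k\le n$, and let $I\subset(0,\infty)$ be compact. For some $c>0$, with probability tending to one,*
$$\sup_{\psi\in I}\tilde\pi_\psi\big(\|\beta-\beta^*\|_\Sigma>L\sqrt{k/n}\ \big|\ y,X\big)\le e^{-cL^2k}.$$

HJ estimate the dispersion from the full model, which is impossible when $p\ge n$. A single preliminary draw can be used instead.

**Proposition 2 (Dispersion).** *Assume A1, A2 and $k=o(\rho)$. Draw $\check\beta$ from $\tilde\pi_1(\cdot\mid y,X)$ and set*
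$$\hat\psi=\frac1n\sum_i\frac{\{y_i-\mu(x_i^\top\check\beta)\}^2}{v(x_i^\top\check\beta)}.$$
*Then*
$$\hat\psi-\psi^*=O_p(1/\rho).\tag{4}$$
*If $K=p$, then (4) also holds for the estimator of HJ, which uses a quasi-likelihood maximiser and the divisor $n-p$.*

### 4.2 Model selection

The following is our main result.

**Theorem 2 (Gaussian equivalence of the quasi-posterior).** *Assume A1 and A2, and let $\hat\psi$ be any estimator satisfying (4). If $m=m_n\ge1$ and*
$$mk=o(n^{1-2/q}),$$
*then $\Delta_m\to0$.*

With three moments, Gaussian slabs and fixed $m$, the condition is $K\log(np)=o(n^{1/3})$. Nothing requires the posterior to favour the true model $\gamma^*$, or any single model. Since (3) involves the responses only through their conditional means and variances, all other features of their law asymptotically disappear from the analysis. If the variance function is wrong, the limit is a Gaussian linear model fitted with the wrong weights.

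We next extend both parts of Theorem 2 of HJ to exact quasi-Bayes factors in growing dimension. Define the noise-free cost of a model by
$$\Lambda_\gamma=-\log\int\exp\Big[\sum_i\big\{\ell_{\psi^*}(\mu(\eta_i);x_i,\beta)-\ell_{\psi^*}(\mu(\eta_i);x_i,\beta^*)\big\}\Big]\pi(d\beta\mid\gamma)\ \ge0.$$
Also let $H_\gamma=(n\psi^*)^{-1}\sum_iE[\omega(\eta_i)x_{i\gamma}x_{i\gamma}^\top]$.

**Corollary 1 (Quasi-Bayes factors).** *Assume A1.1–A1.3, A2 and (4).*

*(i) If $d=o(\rho)$, then for arbitrary slabs and uniformly over all $|\gamma|_0\le K$,*
$$\log\tilde B_{\gamma\gamma^*}=\Lambda_{\gamma^*}-\Lambda_\gamma+O_p(e_\gamma+e_{\gamma^*}),$$
*where $e_\gamma=d+\sqrt{d\Lambda_\gamma}+\Lambda_\gamma\big(\sqrt{d/n}+|\hat\psi-\psi^*|\big)$.*

*(ii) Suppose the variance function is correct and the slabs are $\mathcal N(0,s^2)$. Let $\gamma\supsetneq\gamma^*$ satisfy $|\gamma|_0\le K$ and $|\gamma|_0\log n=o(\rho)$. Suppose that $\|\beta^*\|_2^2\le A|\gamma|_0$ and that the submatrix $\Sigma_\gamma$ has eigenvalues in $[1/A,A]$. Put $\nu=|\gamma|_0-|\gamma^*|_0$, which may diverge, and*
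$$C(\gamma,\gamma^*)=-\frac\nu2\log(ns^2)-\frac12\log\frac{\det H_\gamma}{\det H_{\gamma^*}}.$$
*Then*
$$\sup_t\Big|P\big\{\log\tilde B_{\gamma\gamma^*}-C(\gamma,\gamma^*)\le t\big\}-P\big(\tfrac12\chi^2_\nu\le t\big)\Big|\to0.$$

The centring in (i) is conditional on the design. When $p$ is fixed, $\Lambda_\gamma=O_p(n)$ and $\hat\psi$ is $\sqrt n$-consistent, as in HJ, the error reduces to their $O_p(\sqrt n)$. The penalty in (ii) is their penalty evaluated for Gaussian slabs.

### 4.3 Inclusion probabilities and false discoveries

Let $\tilde p_j$ and $p_j^\circ$ be the inclusion probabilities of variable $j$ under $\tilde\pi_{\hat\psi}$ and $\pi^\circ$. Let $\hat p_j$ be its inclusion frequency among $\beta^1,\dots,\beta^m$. The rule of Müller et al. (2004) selects the largest set $\hat S$ of top-ranked variables whose average $\hat p_j$ is at least $1-\alpha$.

**Corollary 2 (Validity of variable selection).** *Suppose $k\log(2K)=o(\rho)$, and choose $m$ with $m/\log(2K)\to\infty$ and $mk=o(\rho)$.*

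*(i) Under A1, A2 and (4), the two analyses can be coupled, with the same design, so that $\max_{j\le p}|\tilde p_j-p_j^\circ|\to0$ in probability.*

*(ii) In Example 1 or 2, draw $\beta^*$ from $\pi$ independently of $X$, and let the variance function be correct with $\psi^*$ free of $\beta^*$. Suppose that, for each $\epsilon>0$, there are sets of prior probability at least $1-\epsilon$ such that A1 and (4) hold along every sequence $\beta^*$ from these sets. Then*
$$E\,\frac{\#\{j\in\hat S:\beta_j^*=0\}}{\max(|\hat S|,1)}\le\alpha+o(1).$$

The expectation in (ii) is taken under the actual law of the responses. Thus the nominal level bounds the realised false discovery rate, averaged over the prior, although no likelihood was specified.

### 4.4 Sharpness of the growth condition

**Theorem 3 (Failure at the threshold).** *Consider Example 1 with $\beta^*=0$. Let $n$ and $p\ge n$ be even, and fix $c_0>0$.*

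*(i) Let $q\in(2,3]$, and let $K$ be any sequence with $d\ge c_0\rho$. There exist a design, a prior, and i.i.d. unit-variance errors independent of the design, satisfying A1 with $k=d$, such that $\liminf_n\Delta_2>0$ for every estimator obeying (4).*

*(ii) If $q=3$, $K=1$ and $\log p\ge c_0n^{1/3}$, the same conclusion holds with bounded predictors and a fixed two-point error law.*

*In both cases the discrepancy already appears in the supports of the two draws.*

For $p\ge n$, the conditions $d=o(\rho)$ and $K\log(np)=o(\rho)$ are equivalent. Theorems 2 and 3 therefore match for every growth rate of $K$ and $p$. The variance function is correct in both counterexamples, and taking $\hat\psi=\psi^*$ does not repair them. The first failure is caused by rare outliers. The second is caused by skewness, and corresponds to the end of Cramér's zone of moderate deviations.

## 5 Discussion

Below the threshold $n^{1-2/q}$, the model quasi-posterior reproduces the uncertainty of a correctly specified Bayesian analysis, including when that uncertainty does not vanish. At the threshold, a correct mean and variance no longer suffice.

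Sharpness refers to the class defined by A1. The counterexamples use narrow uniform slabs, and a particular prior or design may allow larger models. We do not claim that the dependence on $m$, or the factor $\log(2K)$ in Corollary 2, is optimal. The results concern independent draws, so the mixing of a Markov chain sampler is a separate question. Priors that depend on the design, such as $g$-priors, are not covered.

## A Proofs of theoretical results

### A.1 Notation

Positive constants $c,C$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one. Let $\|Y\|_{\rm sg}=\inf\{t>0:Ee^{Y^2/t^2}\le2\}$. Put $r=2q/(q-2)\ge6$, so that
$$1/q+1/r=1/2,\qquad n^{2/r}=\rho\le n^{1/3}.$$

Define
$$h_i(u)=\int_0^ua(\eta_i+t)\,dt,\qquad D_i(u)=\int_0^u\{\mu(\eta_i+t)-\mu(\eta_i)\}\,a(\eta_i+t)\,dt.$$
For $\delta=\beta-\beta^*$, set $N(\delta)=\sum_i\varepsilon_ih_i(x_i^\top\delta)$ and $D(\delta)=\sum_iD_i(x_i^\top\delta)$. A change of variables in (1) gives
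$$\tilde\pi_\psi(d\beta\mid y,X)\propto e^{\{N(\delta)-D(\delta)\}/\psi}\,\pi(d\beta).$$
The posterior (3) has the same form, with $\psi=\psi^*$ and with $\varepsilon_i,h_i,D_i$ replaced by
$$\varepsilon_i^\circ=\sigma_ig_i,\qquad h_i^\circ(u)=a(\eta_i)u,\qquad D_i^\circ(u)=\omega(\eta_i)u^2/2.$$
We call these the Gaussian versions.

Let $\mathcal J$ consist of the unions of the support of $\beta^*$ with a set of $K$ indices, so that $|\mathcal J|\le e^d$. Let $\mathbb R^J$ be the vectors supported in $J$, and put $\mathcal S=\bigcup_{J\in\mathcal J}\mathbb R^J$. Under the prior, $\delta\in\mathcal S$.

### A.2 Regularity conditions

The exponent $q$, the functions $\mu,V$ and the constant $A\ge1$ are fixed.

**Assumption A1 (Data and prior).**

- **A1.1** The pairs $(x_i,y_i)$ are independent, $E[\varepsilon_i\mid x_i]=0$, $|\beta^*|_0\le K$ and $1/A\le\psi^*\le A$.
- **A1.2** $\|x_i^\top\delta\|_{\rm sg}\le A\|\delta\|_\Sigma$ for all $i$ and all $\delta$ with $|\delta|_0\le2K$.
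- **A1.3** There are functions $M_i=M_i(x_i)\ge1$, with $\|\log M_i\|_{\rm sg}\le A$, that bound each of $\mu'(\eta_i)^{\pm1}$, $v(\eta_i)^{\pm1}$ and $E[|\varepsilon_i|^q\mid x_i]$.
- **A1.4** The prior is nonrandom, is supported on $\{|\beta|_0\le K\}$, and satisfies (2).

Condition A1.2 holds for i.i.d. Gaussian rows with any mean and covariance. In fixed dimension it also holds for deterministic bounded rows if the eigenvalues of $\Sigma$ are bounded below. Condition A1.3 bounds every fixed moment of $M_i$. In Example 1 we may take $M_i$ constant, and in Example 2 we may take $M_i=Ce^{C|\eta_i|}$.

**Assumption A2 (Mean and variance functions).**

- **A2.1** $\mu'$ and $v$ are positive and continuously differentiable, with $|\mu''|\le A\mu'$ and $|v'|\le Av$.
- **A2.2** The supremum of $a$ plus its total variation is at most $A$.
- **A2.3** $|\mu(t+u)-\mu(t)|\,a(t+u)\ge\omega(t)\min(|u|,1)/A$ for all $t,u$.

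For canonical links $a$ is constant, and A2.1 implies the other two conditions after enlarging $A$. This covers both examples and the quasi-binomial logit model. Any smooth pair with $\mu',v>0$ is also covered if the true and prior-supported linear predictors stay in a fixed compact interval. Indeed, one can then make $\mu'$ and $v$ constant outside a larger interval without changing (1).

### A.3 Proofs of preliminary results

#### A.3.1 Proof of Proposition 1

Let $\gamma\supseteq\gamma^*$ with $|\gamma|_0\le K$. Since $\|\delta\|_\Sigma\le C\|\delta\|_1$, the box $|\delta_j|\le c/(K\sqrt n)$, $j\in\gamma$, lies in $\{\|\delta\|^2_\Sigma\le1/n\}$. Its probability under the slab of $\gamma$ is at least
$$\exp\{-C(K\log n+\|\beta^*\|_2^2)\}.\tag{5}$$
Restricting the Beta mixing variable to $[1/(4p),1/(2p)]$ shows that $\pi(\gamma^*)\ge e^{-CK\log(ep)}$. Conditioning on $|\gamma|_0\le K$ can only increase this probability. Multiplying the two bounds for $\gamma=\gamma^*$ gives (2). ∎

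#### A.3.2 Bounds on the quasi-likelihood

By A2.2, A2.3 and $\omega(\eta_i)\ge M_i^{-3}$, for all $u$,
$$|h_i(u)|\le A|u|,\qquad D_i(u)\ge cM_i^{-3}\min(u^2,|u|).\tag{6}$$
Also $|a'|\le2A^2$ and $\mu'(\eta_i+t)\le M_ie^{A|t|}$. Taylor's theorem then gives, for $|u|\le1$,
$$D_i(u)\le CM_iu^2,\qquad|h_i(u)-h_i^\circ(u)|\le Cu^2,\qquad|D_i(u)-D_i^\circ(u)|\le CM_i|u|^3.\tag{7}$$
The Gaussian versions satisfy (6) and the first bound in (7), and $E[|\varepsilon_i^\circ|^q\mid x_i]\le2M_i$.

**Lemma A.1 (Uniform bounds).** *Assume A1.1–A1.3, A2 and $d\le\rho$. There is a variable $1\le\Xi=O_p(1)$ such that, with high probability, the following hold for all $\delta\in\mathcal S$:*

- *(a) $\|X\delta\|_r\le\Xi\sqrt\rho\,\|\delta\|_\Sigma$;*
- *(b) $|N(\delta)|\le\Xi\sqrt{nd}\,\|\delta\|_\Sigma$;*
- *(c) $D(\delta)\ge cn\min(\|\delta\|_\Sigma^2,\|\delta\|_\Sigma)$;*
- *(d) $D(\delta)\le\Xi n\|\delta\|_\Sigma^2$, provided $\|\delta\|_\Sigma\le n^{-1/4}$.*

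*The same holds for the Gaussian versions.*

*Proof.* Almost surely $X$ annihilates $\ker\Sigma$, so we work modulo this kernel. Choose a $1/2$-net of the $\|\cdot\|_\Sigma$-unit sphere of each $\mathbb R^J$, with at most $5^{2K}$ points. Any seminorm has supremum over that sphere at most twice its maximum over the net. The union $\mathcal E$ of the nets has at most $e^{5d}$ points.

(a) For $e\in\mathcal E$, A1.2 shows that the independent variables $|x_i^\top e|$ are stochastically dominated by $C(1+|g_i|)$. The function $g\mapsto\|g\|_r$ is 1-Lipschitz and has mean at most $Cn^{1/r}$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) and a union bound give
$$E\max_{e\in\mathcal E}\|Xe\|_r^2\le C(n^{2/r}+d)\le C\rho.\tag{8}$$
This proves (a).

(b) Let $\mathcal H_J$ be the class of sets $\{x:x^\top b>t\}$ with $b\in\mathbb R^J$ and $t\in\mathbb R$. Its VC dimension is at most $2K+1$. Fix $X$ and $w\in\mathbb R^n$, and let $\xi_i$ be independent random signs.

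By Dudley's entropy bound for VC classes, $\sup_{H\in\mathcal H_J}|\sum_i\xi_iw_i1_H(x_i)|$ has mean at most $C\sqrt K\|w\|_2$ (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). By the bounded differences inequality, it exceeds its mean by $t\|w\|_2$ with probability at most $e^{-t^2/2}$. Hence, for any family of at most $e^{Cd}$ pairs $(J,w)$,
$$E_\xi\max_{(J,w)}\sup_{H\in\mathcal H_J}\Big|\sum_i\xi_iw_i1_H(x_i)\Big|\le C\sqrt d\,\max_w\|w\|_2.\tag{9}$$

For $\delta\in\mathbb R^J$, write
$$N(\delta)=\int_0^1\sum_i\varepsilon_i\,x_i^\top\delta\;a\{x_i^\top(\beta^*+\lambda\delta)\}\,d\lambda.$$
Since $a(t)=a(-\infty)+\int1\{t>t'\}\,da(t')$, condition A2.2 gives
$$|N(\delta)|\le A\sup_{H\in\mathcal H_J}\Big|\sum_i\varepsilon_i\,x_i^\top\delta\,1_H(x_i)\Big|.$$
The Gaussian version obeys the same bound, with $\lambda$ fixed at zero. The right side is a seminorm in $\delta$. Passing to the nets, symmetrising conditionally on $X$, and applying (9), we obtain
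$$E\sup_{\delta\in\mathcal S}\frac{|N(\delta)|}{\|\delta\|_\Sigma}\le C\sqrt d\;E\max_{e\in\mathcal E}\Big\{\sum_i\varepsilon_i^2(x_i^\top e)^2\Big\}^{1/2}\le C\sqrt d\;E\Big[\|\varepsilon\|_q\max_{e\in\mathcal E}\|Xe\|_r\Big].$$
The last step is Hölder's inequality. By Cauchy–Schwarz, (8) and $E\|\varepsilon\|_q^2\le Cn^{2/q}$, the bound is at most $C\sqrt{nd}$.

(c) We use the small-ball method of Koltchinskii and Mendelson (2015). For a unit vector $e\in\mathcal S$, the average second moment of $x_i^\top e$ is one and its fourth moments are bounded. The Paley–Zygmund inequality and A1.3 give constants $c_1,M_0>0$ such that
$$\sum_iP(|x_i^\top e|>1/2,\ M_i\le M_0)\ge2c_1n.$$
Symmetrisation and (9), with $w_i=1\{M_i\le M_0\}$, show that the corresponding counts are uniformly within $O_p(\sqrt{nd})=o_p(n)$ of their means. With high probability every count is therefore at least $c_1n$. Now apply (6).

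(d) By (a), with high probability $\max_i|x_i^\top\delta|\le\Xi n^{1/6-1/4}\le1$ for all such $\delta$. Then (7) and Hölder's inequality give
$$D(\delta)\le C\|(M_i)_{i\le n}\|_{q/2}\|X\delta\|_r^2\le O_p(n^{2/q}\rho)\,\|\delta\|_\Sigma^2.$$
Since $n^{2/q}\rho=n$, enlarging $\Xi$ completes the proof. ∎

#### A.3.3 The effect of one observation

**Lemma A.2 (Expansion of a tilt).** *Let $\langle\cdot\rangle$ be an expectation, let $0\le f\le1$, and put $\bar f=f-\langle f\rangle$. If $W$ is bounded and $\langle W\rangle=0$, then*
$$\frac{\langle fe^W\rangle}{\langle e^W\rangle}=\langle f\rangle+\langle\bar f\,(W+W^2/2)\rangle+\mathcal R,\qquad|\mathcal R|\le\min\big\{\langle|W|^3e^{2|W|}\rangle,\ 2+\langle W^2\rangle\big\}.$$

*Proof.* The ratio minus $\langle f\rangle$ equals $\langle\bar f(e^W-1)\rangle/\langle e^W\rangle$. This numerator differs from $\langle\bar f(W+W^2/2)\rangle$ by at most $\langle|W|^3e^{|W|}\rangle/6$. Moreover, $0\le\langle e^W\rangle-1\le\langle W^2e^{|W|}\rangle/2$. Dividing by $\langle e^W\rangle$ therefore changes the numerator by at most
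$$\tfrac12\langle|W|e^{|W|}\rangle\langle W^2e^{|W|}\rangle\le\tfrac12\langle|W|^3e^{2|W|}\rangle,$$
because increasing functions of $|W|$ are nonnegatively correlated. This proves the first bound. The second follows from $|\mathcal R|\le1+\langle|W|\rangle+\langle W^2\rangle/2$. ∎

### A.4 Proofs of Theorem 1 and Proposition 2

*Proof of Theorem 1.* Put $R=L\sqrt{k/n}\le1$. For $\delta\in\mathcal S$ with $\|\delta\|_\Sigma>R$, Lemma A.1 gives $D(\delta)\ge cnR\|\delta\|_\Sigma$ and $|N(\delta)|\le\Xi D(\delta)/(cL)$. Hence, with high probability,
$$N(\delta)-D(\delta)\le-cL^2k/2\quad\text{for all such }\delta.\tag{10}$$
For $\|\delta\|_\Sigma^2\le k/n$, parts (b) and (d) give $N(\delta)-D(\delta)\ge-2\Xi k$. By (2), the normalising constant is at least $e^{-Ak-2\Xi k/\psi}$. Dividing, and using $\Xi=o_p(L^2)$, proves the theorem. The same proof applies to $\pi^\circ$. ∎

*Proof of Proposition 2.* Theorem 1 holds for arbitrarily slowly diverging $L$, so $\|\check\beta-\beta^*\|_\Sigma=O_p(\sqrt{k/n})$. Put $u_i=x_i^\top(\check\beta-\beta^*)$. By Lemma A.1(a), $\max_i|u_i|\le1$ with high probability. On that event A2.1 gives
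$$\Big|\frac{\{y_i-\mu(\eta_i+u_i)\}^2}{v(\eta_i+u_i)}-\frac{\varepsilon_i^2}{v(\eta_i)}\Big|\le CM_i^3(1+\varepsilon_i^2)|u_i|.$$
The variables $M_i^3(1+\varepsilon_i^2)$ have bounded moments of order $q/2$. By Hölder's inequality, the average of the right side is at most
$$O_p(n^{2/q-1})\|u\|_{r/2}\le O_p(1/\rho)\,n^{1/r}\|u\|_r=O_p(\sqrt{k/n}).$$
This is $O_p(1/\rho)$, since $k\le\rho\le n^{1/3}$ for large $n$.

For independent centred variables and $1\le t\le2$, we have $E|\sum_iY_i|^t\le2\sum_iE|Y_i|^t$ (von Bahr and Esseen, 1965). Taking $t=q/2$ gives $n^{-1}\sum_i\varepsilon_i^2/v(\eta_i)-\psi^*=O_p(1/\rho)$, and (4) follows.

If $K=p$, then (10) shows that a maximiser exists with high probability and converges at the same rate as $\check\beta$. Changing the divisor to $n-p$ adds $O_p(p/n)=O_p(1/\rho)$. ∎

### A.5 Proof of Theorem 2

We replace the observations by their Gaussian versions one at a time, following Lindeberg. As in Montanari and Saeed (2022), we use the independence of a design row from the measure built without it. That measure will be localised, so one observation tilts it only slightly, however it is spread over models.

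**Step 1: localisation.** Choose $L\to\infty$ so slowly that $L^2mk/\rho\to0$. Set $R=L\sqrt{k/n}$ and $\tau=\sqrt mR$. Then
$$n\tau^q=(L^2mk/\rho)^{q/2}\to0,\qquad R^2\le\tau^2=o(\rho/n).\tag{11}$$
Let $\mathcal B=\{\delta\in\mathcal S:\|\delta\|_\Sigma\le R\}$. Since $k\ge\log n$ and $m\le n$, we have $me^{-cL^2k}\to0$. By Theorem 1 and its Gaussian version, conditioning both posteriors on $\mathcal B$ changes $\Delta_m$ by $o(1)$.

With high probability $|N-D|\le2\Xi L^2k$ on $\mathcal B$. By (4), replacing $\hat\psi$ with $\psi^*$ changes the log density of the $m$ conditioned draws by $O_p(mL^2k/\rho)=o_p(1)$, uniformly. We may therefore take $\hat\psi=\psi^*$.

Define the events
$$G_i=\Big\{mM_i\sup_{\delta\in\mathcal B}(x_i^\top\delta)^2\le1\Big\}.$$
Each depends on $x_i$ alone. By A1.3, $\max_iM_i=O_p(n^{1/6})$. By Lemma A.1(a) and (11),
$$m\max_i\sup_{\delta\in\mathcal B}(x_i^\top\delta)^2=O_p(\rho\tau^2)=o_p(n^{-1/3}).$$
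Thus all the $G_i$ occur with high probability. At a further cost of $o(1)$, we delete the $i$th factor from both posteriors whenever $G_i$ fails.

**Step 2: one replacement.** Fix a measurable function $f(X,\beta^1,\dots,\beta^m)$ with values in $[0,1]$, and an index $i$. Let $Q_i$ be the probability measure on $\mathcal B$ formed from the prior, the Gaussian factors with index below $i$, and the original factors with index above $i$. It is independent of $(x_i,\varepsilon_i,g_i)$.

Write $\langle\cdot\rangle$ for expectation over independent draws $\delta^1,\dots,\delta^m$ from $Q_i$, and put $u_l=x_i^\top\delta^l$. For a function $\phi$, define
$$[\phi]=\frac1{\psi^*}\sum_{l=1}^m\{\phi(u_l)-\langle\phi(u_1)\rangle\}.$$
On $G_i$, inserting the original $i$th factor makes the expectation of $f$ equal to $\langle fe^W\rangle/\langle e^W\rangle$. Inserting the Gaussian factor gives the same expression with $W^\circ$, where
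$$W=\varepsilon_i[h_i]-[D_i],\qquad W^\circ=\varepsilon_i^\circ[h_i^\circ]-[D_i^\circ].$$
Off $G_i$ the two expectations coincide. By telescoping and (11), it suffices to prove that, uniformly in $i$ and $f$,
$$\Big|E\,1_{G_i}\Big\{\frac{\langle fe^W\rangle}{\langle e^W\rangle}-\frac{\langle fe^{W^\circ}\rangle}{\langle e^{W^\circ}\rangle}\Big\}\Big|\le C\tau^q.\tag{12}$$

**Step 3: moment bounds.** Write $\bar EY=E[1_{G_i}\langle Y\rangle]$ and $|Y|_j=(\bar E|Y|^j)^{1/j}$. Conditionally on $Q_i$ and $\delta^1$, independence and A1.2 give $\|u_1\|_{\rm sg}\le AR$. For each fixed $j\ge2$, the Marcinkiewicz–Zygmund inequality gives
$$\langle|[\phi]|^j\rangle\le C_jm^{j/2}\langle|\phi(u_1)|^j\rangle.$$
On $G_i$ we have $|u_l|\le1$. Hence (6), (7), A1.3 and Hölder's inequality yield
$$\begin{gathered}|[h_i]|_j+|[h_i^\circ]|_j\le C_j\tau,\qquad|[D_i-D_i^\circ]|_j\le C_j\tau^3,\\ |[D_i]|_j+|[D_i^\circ]|_j+|[h_i-h_i^\circ]|_j\le C_j\tau^2.\end{gathered}\tag{13}$$
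By (7) and the definition of $G_i$, we also have $|[D_i]|+|[D_i^\circ]|\le C$ on $G_i$.

We need one exponential moment. Symmetrising each summand with an independent copy, and using $\cosh x\le e^{x^2/2}$ and Jensen's inequality, gives
$$\langle e^{t[h_i]}\rangle\le\langle e^{t^2A^4u_1^2}\rangle^{2m}\le\langle e^{2mt^2A^4u_1^2}\rangle.$$
For $t=\pm1/(2A^3\tau)$, the last exponent is $u_1^2/(2A^2R^2)$. Consequently
$$\bar E\exp\big\{|[h_i]|/(2A^3\tau)\big\}\le4.\tag{14}$$
The same bound holds for $h_i^\circ$.

**Step 4: the remainders.** Apply Lemma A.2 to $W$, and put $t_0=1/(8A^3\tau)$. On $G_i\cap\{|\varepsilon_i|\le t_0\}$ we have $e^{2|W|}\le CF$, where $F=\exp\{|[h_i]|/(4A^3\tau)\}$. By (14), $|F|_2\le2$. Also
$$E[|\varepsilon_i|^31\{|\varepsilon_i|\le t_0\}\mid x_i]\le M_it_0^{3-q}.$$
The first bound of Lemma A.2, with (13) and Hölder's inequality, gives
$$E\big[|\mathcal R|;\,G_i,\,|\varepsilon_i|\le t_0\big]\le C\bar E\Big[\big(M_it_0^{3-q}|[h_i]|^3+|[D_i]|^3\big)F\Big]\le C\tau^q.$$
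For large errors, the second bound gives $|\mathcal R|\le C(1+\varepsilon_i^2\langle[h_i]^2\rangle)$ on $G_i$. Hence
$$E\big[|\mathcal R|;\,G_i,\,|\varepsilon_i|>t_0\big]\le C\bar E\Big[M_i\big(t_0^{-q}+t_0^{2-q}[h_i]^2\big)\Big]\le C\tau^q.$$
The remainder for $W^\circ$ satisfies the same estimates.

**Step 5: matching two moments.** Condition on $X$ and $Q_i$. Both $\varepsilon_i$ and $\varepsilon_i^\circ$ have mean zero and variance $\sigma_i^2\le M_i$. The conditional means of the polynomial terms in Lemma A.2 therefore differ by
$$\Big\langle\bar f\Big\{-[D_i-D_i^\circ]+\frac{\sigma_i^2}2[h_i-h_i^\circ][h_i+h_i^\circ]+\frac{[D_i]^2-[D_i^\circ]^2}2\Big\}\Big\rangle.$$
By $|\bar f|\le1$ and (13), its expected absolute value on $G_i$ is at most $C\tau^3\le C\tau^q$. Together with Step 4, this proves (12) and the theorem. ∎

### A.6 Proof of Corollary 1

Write $Z_\gamma=\int e^{(N-D)/\hat\psi}\pi(d\beta\mid\gamma)$. Then $\tilde B_{\gamma\gamma^*}=Z_\gamma/Z_{\gamma^*}$ and $e^{-\Lambda_\gamma}=\int e^{-D/\psi^*}\pi(d\beta\mid\gamma)$.

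**Part (i).** Lemma A.1(b,c) gives $|N|\le C\Xi(\sqrt{dD}+D\sqrt{d/n})$ on $\mathcal S$. Thus, with high probability, for all $\lambda\in(0,1/2]$,
$$\Big|\frac{N-D}{\hat\psi}+\frac D{\psi^*}\Big|\le\frac{C\Xi^2d}\lambda+(\lambda+\lambda_0)\frac D{\psi^*},$$
where $\lambda_0=C(\Xi\sqrt{d/n}+|\hat\psi-\psi^*|)\le1/2$. Apply Jensen's inequality to the powers $1\pm(\lambda+\lambda_0)$ of $e^{-D/\psi^*}$. Simultaneously for all $\gamma$, this gives
$$|\log Z_\gamma+\Lambda_\gamma|\le C\Xi^2d/\lambda+(\lambda+\lambda_0)\Lambda_\gamma.$$
Taking $\lambda=\min\{1/2,\sqrt{d/\Lambda_\gamma}\}$ proves (i).

**Part (ii).** Discard the columns outside $\gamma$, so that $p=K=|\gamma|_0$. We first treat the Gaussian model. Put
$$\hat H_\gamma=\frac1{n\psi^*}\sum_i\omega(\eta_i)x_{i\gamma}x_{i\gamma}^\top,\qquad\zeta_\gamma=\frac1{\psi^*}\sum_i\varepsilon_i^\circ a(\eta_i)x_{i\gamma}.$$
Given $X$, we have $\zeta_\gamma\sim\mathcal N(0,n\hat H_\gamma)$. With $b_\gamma=\zeta_\gamma-\beta_\gamma^*/s^2$, Gaussian integration gives
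$$\log Z_\gamma^\circ=-\frac{\|\beta^*\|_2^2}{2s^2}-\frac12\log\det(I+ns^2\hat H_\gamma)+\frac12b_\gamma^\top(n\hat H_\gamma+s^{-2}I)^{-1}b_\gamma.$$
By Lemma A.1(c), the eigenvalues of $\hat H_\gamma$ are bounded below with high probability. The last term therefore equals $\frac12\zeta_\gamma^\top(n\hat H_\gamma)^{-1}\zeta_\gamma+O_p(K/\sqrt n)$.

Each entry of $\hat H_\gamma$ has variance $O(1/n)$, so $\|\hat H_\gamma-H_\gamma\|_F=O_p(K/\sqrt n)$. It follows that
$$\log\det(I+ns^2\hat H_\gamma)=\log\det(ns^2H_\gamma)+O_p(K^{3/2}/\sqrt n).$$
Both errors are $o_p(1)$, and the same expansions hold for $\gamma^*$. The two quadratic forms are squared lengths of projections of $g$ onto nested subspaces. Hence
$$\log(Z_\gamma^\circ/Z_{\gamma^*}^\circ)=C(\gamma,\gamma^*)+U+o_p(1),\qquad2U\sim\chi_\nu^2.\tag{15}$$

Now take any real sequence $t_n$. Put a prior on the two models $\gamma,\gamma^*$ with odds $\exp\{-C(\gamma,\gamma^*)-t_n\}$. By (5), it satisfies A1.4 with $k=K\log(nK)$, whatever these odds are. The quasi-posterior probability $\Pi$ of $\gamma$ is the logistic transform of $\log\tilde B_{\gamma\gamma^*}-C(\gamma,\gamma^*)-t_n$. Let $\Pi^\circ$ be its Gaussian version.

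Theorem 2 gives $E\Pi^m-E(\Pi^\circ)^m\to0$ for each $m$. By polynomial approximation, $E\phi(\Pi)-E\phi(\Pi^\circ)\to0$ for every continuous $\phi$ on $[0,1]$. Approximate the indicator of $[0,1/2]$ from above and below, and use (15). For every $\epsilon>0$, this gives
$$P(U\le t_n-\epsilon)-o(1)\le P\{\log\tilde B_{\gamma\gamma^*}-C(\gamma,\gamma^*)\le t_n\}\le P(U\le t_n+\epsilon)+o(1).$$
Finally, $\chi_\nu^2$ is the sum of a $\chi_1^2$ variable and an independent variable. Thus $P(|U-t|\le\epsilon)\le C\sqrt\epsilon$ uniformly in $t$ and $\nu$. Letting $\epsilon\to0$ completes the proof. ∎

### A.7 Proof of Corollary 2

At most $mK$ variables appear in $m$ draws. Symmetrisation, followed by the sub-Gaussian maximal inequality conditionally on the draws, gives
$$E\max_j|\hat p_j-\tilde p_j|\le2\sqrt{2\log(2mK)/m}\to0.\tag{16}$$
The same holds for $\pi^\circ$.

**Part (i).** By Theorem 2, we can couple the two sets of draws, given $X$, so that they coincide with high probability. Generate $(y,\hat\psi)$ and $y^\circ$ from their conditional laws given $X$ and their respective draws. The claim now follows from (16).

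**Part (ii).** Consider a second experiment with the same prior and design. Its responses have law $\mathcal N(\eta_i,\psi^*)$ in Example 1, and $\psi^*\cdot\mathrm{Poisson}(e^{\eta_i}/\psi^*)$ in Example 2. They have the same conditional means and variances as the original responses, and they satisfy A1.3 after enlarging $M_i$ and $A$.

In this experiment $\tilde\pi_{\psi^*}$ is the exact posterior. Hence $\beta^*,\beta^1,\dots,\beta^{m+1}$ are exchangeable given $X$.

Given $\beta^*$, the two experiments have the same Gaussian counterpart (3). Apply Theorem 2 to each, with $m+1$ draws. The convergence holds along every sequence from the stated sets, so it is uniform on them. Integrating over $\beta^*$ and letting $\epsilon\to0$ shows that the two laws of $(X,\beta^*,\beta^1,\dots,\beta^{m+1})$ merge in total variation.

In the original experiment, replacing $\beta^*$ by $\beta^{m+1}$ therefore changes the expected false discovery proportion by $o(1)$. After this replacement the expectation equals
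$$E\,\frac{\sum_{j\in\hat S}(1-\tilde p_j)}{\max(|\hat S|,1)}\le\alpha+E\max_j|\hat p_j-\tilde p_j|.$$
Now apply (16). ∎

### A.8 Proof of Theorem 3

We construct two groups of models that the Gaussian posterior weights equally and the quasi-posterior does not. The second moment calculations are of the kind used for sparse detection by Ingster et al. (2010).

**The prior.** Let $K'=\min\{K,\lceil\rho/\log p\rceil\}$. Then $K'\le2p^{1/3}$ and $\rho/K'\le C\log p$. Split the columns into two equal groups. Under $\pi_j$, choose $K'$ columns uniformly from group $j$ and give them independent uniform coefficients on $[-b,b]$, where
$$b^2=\frac{\theta\rho}{nK'}.$$
Take the constant $\theta\in(0,c_0]$ small enough that $nb^2\le\frac14\log p$, and set $\pi=(\pi_1+\pi_2)/2$.

The variable $T=n\|\beta\|_2^2/\rho$ lies in $[0,\theta]$ and has mean $\theta/3$. Both designs below have $\Sigma\preceq I$, so (2) holds with $k=d$. It suffices to argue along subsequences on which $T$ converges in law. Denote the limit by $T_\infty$, and note that $P(T_\infty>0)>0$.

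**Reduction.** For $z\in\mathbb R$, put $\lambda=1+z/\rho$ and
$$Y_\beta=\exp\{\lambda(y^\top X\beta-\|X\beta\|_2^2/2)\},\qquad Z_j(z)=\int Y_\beta\,\pi_j(d\beta).$$
The quasi-posterior probability of group 1 is
$$\Pi=\frac{Z_1(\hat z)}{Z_1(\hat z)+Z_2(\hat z)},\qquad\hat z=\rho(1/\hat\psi-1)=O_p(1).$$
Two draws fall in the same group with probability $\frac12+2E(\Pi-\frac12)^2$. We will establish two facts:

1. With standard normal errors, $Z_1(0)$ and $Z_2(0)$ tend to one in probability.
2. With the chosen errors, and conditionally on an event of probability bounded away from zero, $Z_j(z)\to F_j(z)$ in probability for each $z$. The limits are deterministic and continuous, with $F_1>F_2>0$.

The functions $Z_j$ are convex. Pointwise convergence in probability of convex functions on $\mathbb R$ to a finite deterministic limit is uniform on compact sets (Pollard, 1991). Since $\hat z$ is tight, fact 2 implies $\liminf E(\Pi-\frac12)^2>0$. By fact 1, the corresponding Gaussian expectation tends to zero. The two facts therefore prove the theorem.

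**Part (i).** Split the rows into two equal groups as well. Let $X$ be block diagonal, with independent standard normal entries in its two blocks. Then $\Sigma=I/2$ and A1.2 holds.

Let the errors be symmetric. Their modulus is $n^{1/q}$ with probability $1/n$, and otherwise their square is $(1-1/\rho)/(1-1/n)$. Their variance is one and their $q$th absolute moment is at most two.

Let $y_{(j)}$ be the responses in block $j$, and define $w_j$ by
$$\|y_{(j)}\|_2^2=n/2+w_jn/\rho.$$
With probability tending to $1/(2e)$, block 1 contains exactly one large error and block 2 contains none. On this event $(w_1,w_2)\to(\frac12,-\frac12)$. With normal errors, $w_j=O_p(\rho/\sqrt n)=o_p(1)$.

For $u\sim\mathcal N(0,G)$ and scalar $t$, Gaussian integration gives
$$Ee^{\lambda(t\mathbf 1^\top u-\|u\|_2^2/2)}=\det(I+\lambda G)^{-1/2}\exp\big\{\tfrac12\lambda^2t^2\,\mathbf 1^\top G(I+\lambda G)^{-1}\mathbf 1\big\}.$$
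Apply this to each row, with $G$ the Gram matrix of one or two vectors from the support of $\pi_j$. Here $n\|G\|^2=O(\rho^2/n)\to0$. Therefore, uniformly over these vectors and over bounded $w_j$,
$$E[Y_\beta\mid y]=\exp\big\{\tfrac\lambda2\|\beta\|_2^2(\lambda\|y_{(j)}\|_2^2-n/2)+o(1)\big\}=\exp\{T(w_j/2+z/4)+o(1)\}$$
and
$$E[Y_\beta Y_{\beta'}\mid y]=E[Y_\beta\mid y]\,E[Y_{\beta'}\mid y]\,\exp\{\lambda^2\|y_{(j)}\|_2^2\,\beta^\top\beta'+o(1)\}.$$

Let $\mathcal O$ be the size of the overlap of two independent supports drawn from $\pi_j$. For large $n$, the last exponent is at most $nb^2\mathcal O+o(1)$. Exponential moments of a hypergeometric variable are at most those of the corresponding binomial (Hoeffding, 1963, Theorem 4). Thus
$$Ee^{nb^2\mathcal O}\le(1+2K'p^{-3/4})^{K'}\le\exp(8p^{-1/12})\to1.$$
The means $E[Y_\beta\mid y]$ are bounded, so $\operatorname{var}\{Z_j(z)\mid y\}\to0$. This proves fact 1. It also proves fact 2, with
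$$F_1(z)=Ee^{(z+1)T_\infty/4},\qquad F_2(z)=Ee^{(z-1)T_\infty/4}.$$

**Part (ii).** Now $K'=1$ and $\rho=n^{1/3}$. Take all design entries and errors independent. The errors and the entries of the first column group equal $2$ with probability $1/5$, and $-1/2$ otherwise. This law has mean zero, variance one and third moment $3/2$. The entries of the second column group are random signs.

Write $\kappa_j$ for the third moment of the entries in group $j$, and $\kappa_y$ for that of the errors. Let $t$ be the nonzero coefficient of $\beta$, so that $|t|\le\sqrt\theta\,n^{-1/3}$. For both the chosen and the normal errors, $b\max_i|y_i|\to0$ in probability. Taylor expansion, for an entry $x$ of group $j$, gives
$$\log E_xe^{\lambda(txy_i-t^2x^2/2)}=\frac{\lambda t^2}2(\lambda y_i^2-1)+\kappa_jt^3\Big(\frac{\lambda^3y_i^3}6-\frac{\lambda^2y_i}2\Big)+O\{t^4(1+y_i^4)\}.$$
Sum over $i$, using $n^{-1}\sum_iy_i^2=1+O_p(n^{-1/2})$. Uniformly in $t$,
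$$\log E[Y_\beta\mid y]=zT/2+\kappa_j\kappa_y\operatorname{sign}(t)\,T^{3/2}/6+o_p(1).$$

Given $y$, the variable $Z_j(z)$ is an average of $p/2$ independent terms, one for each column. By Jensen's inequality and Hoeffding's lemma, each has second moment at most $\exp(Cb^2\|y\|_2^2)$. For small enough $\theta$, this is at most $\sqrt p$ with high probability. Hence the conditional variance of $Z_j(z)$ tends to zero in probability.

Normal errors have $\kappa_y=0$, which proves fact 1. The chosen errors have $\kappa_y=3/2$, which proves fact 2 with
$$F_1(z)=E\big[e^{zT_\infty/2}\cosh(3T_\infty^{3/2}/8)\big],\qquad F_2(z)=Ee^{zT_\infty/2}.$$
∎
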